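\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{main-question}{Main Question}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\sP{\mathcal{P}}
\def\sQ{\mathcal{Q}}
\def\e{\varepsilon}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\diag{\operatorname{diag}}
\def\cp{\operatorname{cap}}
\def\cps{\operatorname{cap}^{\mathrm{sym}}}

\title{The capacity of flexible memory networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold-linear network of rank $1$ can learn or forget any single memory pattern of two or more neurons through an arbitrarily small change in its synapses. We determine how many patterns it can learn and forget independently of one another. On $n$ neurons the answer is $(2+o(1))\,n^2\log_2 n$, and it is $(\frac12+o(1))\,n^2\log_2 n$ if the weights must remain symmetric. To leading order, no threshold-linear network does better, even when its weights may be changed without limit. We also find how this capacity depends on rank: for generic rank $r$ networks without unstable sets, $n^2$ is replaced by $(n-r)^2$. Finally, the order $n^2\log n$ is attained by randomly chosen patterns. Each synapse thus supports an unbounded number of independent memories. In the nonsymmetric case the mechanism is resonance between oscillatory modes.
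\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}

A network that learns quickly should be able to encode a pattern by a small change in its synapses. It should also be able to do so while keeping the patterns it has learned, and without reviving those it has forgotten. Curto, Degeratu and Itskov \cite{CDI12} studied the first requirement for threshold-linear networks. They called a pattern `flexible' if arbitrarily small perturbations can both encode and unencode it, and proved that the unconstrained networks with the most flexible patterns are exactly those of rank $1$. They also asked how flexibility depends on rank in general.

Their count treats one pattern at a time. In this paper we impose the second requirement as well.

\begin{main-question}[version 1]
How many memory patterns can a network learn and forget independently, and which architectures allow the largest number?
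\end{main-question}

\subsection{Network dynamics and stable sets}

A threshold-linear network $(W,D)$ on the neurons $[n]=\{1,\dots,n\}$ has dynamics
\[
\dot x=-Dx+[Wx+b]_+ .
\]
Here $W$ is the matrix of synaptic weights, $D$ is a positive diagonal matrix of inverse time constants, and $b$ is a constant input. We work with the matrix
\[
B=D-W,
\]
which is assumed to have positive diagonal. The {\em rank} of the network is the rank of $B$. A {\em pattern} is a non-empty set $\sigma\subset[n]$, and $B_\sigma$ is the corresponding principal submatrix.

We say that a square matrix has {\em type} $+$ if all its eigenvalues have positive real part, and {\em type} $-$ if some eigenvalue has negative real part. Both conditions are open. A pattern $\sigma$ is a {\em stable set} if $B_\sigma$ has type $+$, and an {\em unstable set} if $B_\sigma$ has type $-$.

These terms describe the fixed points at which every silent neuron is strictly below threshold. A stable set is the support of such a fixed point that is asymptotically stable, for a suitable input. An unstable set is not the support of any such fixed point that is stable, for any input \cite[Section 2]{CDI12}. Stable sets, also called permitted sets, were proposed as a model of stored memories in \cite{HSS}.

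\subsection{Independent memories as `jointly flexible families'}

As in \cite{CDI12}, we write $W=J+A$, where $J$ is a fixed architecture and $A$ records what has been learned. We call $A$ an {\em $\e$-perturbation} if $|A_{ij}|\le\e$ for all $i,j$. In a rank $1$ network, all $2^n-n-1$ patterns with at least two neurons are flexible. They cannot, however, be controlled separately.

\begin{example}
In a rank $1$ network on three neurons, the three pairs and the triple are all flexible. But a stable triple always contains a stable pair \cite[Section 3.3]{CDI12}. No perturbation learns the triple and forgets the three pairs.
\end{example}

A {\em labeling} of a family $\sP$ of patterns is a map $\chi:\sP\to\{+,-\}$. A matrix $B$, or a network with this matrix, {\em realizes} $\chi$ if $B_\sigma$ has type $\chi(\sigma)$ for every $\sigma\in\sP$.

\begin{definition}[jointly flexible family, capacity]
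A family $\sP$ is {\em jointly flexible} for $(J,D)$ if, for every labeling $\chi$ of $\sP$ and every $\e>0$, there is an $\e$-perturbation $A$ such that $(J+A,D)$ realizes $\chi$. The {\em capacity} $\cp(J,D)$ is the largest size of a jointly flexible family. We write $\cp_s$ when the patterns may have at most $s$ neurons. For symmetric $J$, we write $\cps$ and $\cps_s$ when $A$ must also be symmetric.
\end{definition}

\noindent Capacity is thus a local version of the Vapnik--Chervonenkis (VC) dimension. It vanishes for almost every architecture, because almost every matrix has a neighborhood on which no principal submatrix changes type.

\begin{main-question}[version 2]
How large can $\cp(J,D)$ be, and how does it depend on rank? How much is lost by allowing only small perturbations?
\end{main-question}

\subsection{Statement of the Main Results}

Throughout, $n\ge4$ and logarithms are to base $2$. Implied constants are absolute, except in the results on random patterns, where they may depend on the coding level $p$. We begin with a bound that places no limit on the change in the network.

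\begin{theorem}\label{thm:upper}
Let $2\le s\le n$, and let $\sP$ be a family of patterns of size at most $s$. If every labeling of $\sP$ is realized by some network on $n$ neurons, then
$|\sP|\le n^2(2\log s+O(\log\log n))$.
If every labeling is realized by a symmetric network, then
$|\sP|\le \frac12n^2(\log s+O(\log\log n))$.
\end{theorem}

\noindent The proof, given in Section~\ref{sec:upper}, uses only the number of weights and the degree of the boundary between stability and instability. Our main result is that both bounds are attained, constants included, in every neighborhood of a rank $1$ network.

\begin{theorem}\label{thm:main}
Let $(J,D)$ be any rank $1$ network on $n$ neurons, and let $2\le s\le n$. Then
\[
\cp_s(J,D)=2n^2\log s+O(n^2\log\log n).
\]
If $J$ is symmetric, then also
\[
\cps_s(J,D)=\tfrac12n^2\log s+O(n^2\log\log n).
\]
In particular, $\cp(J,D)\sim2n^2\log n$ and $\cps(J,D)\sim\frac12n^2\log n$.
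\end{theorem}

Next we let the rank vary. A statement holds for {\em generic} rank $r$ networks if it holds outside a semialgebraic subset of lower dimension in the manifold of rank $r$ matrices. For symmetric networks we use the manifold of symmetric rank $r$ matrices.

\begin{theorem}\label{thm:rank}
Let $1\le r<n$. A generic rank $r$ network with no unstable sets has
\[
\cp(J,D)=2(n-r)^2\log n+O(n^2\log\log n).
\]
A generic symmetric rank $r$ network with no unstable sets has
\[
\cps(J,D)=\tfrac12(n-r)^2\log n+O(n^2\log\log n).
\]
\end{theorem}

\noindent Such networks therefore have asymptotically maximal capacity if and only if $r=o(n)$. The absence of unstable sets is automatic in rank $1$. In rank $r$ it holds on a non-empty open set: it holds for all rank $r$ matrices near a positive semidefinite one whose $r\times r$ principal minors are positive.

The patterns used for these two theorems are specially designed. The order of growth, however, is the same for typical patterns.

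\begin{theorem}\label{thm:random}
Fix $0<p<1$. Draw $\lfloor n^2\log n/4000\rfloor$ independent patterns, each containing every neuron independently with probability $p$. With probability tending to $1$ as $n\to\infty$, they are distinct and form a jointly flexible family for every rank $1$ network on $n$ neurons.
\end{theorem}

\subsection{Discussion}

Theorems~\ref{thm:upper} and \ref{thm:main} show that, at a rank $1$ architecture, restricting learning to arbitrarily small changes costs nothing to leading order. They also show that symmetry costs a factor of four, although it removes only half of the parameters. The second factor of two has a dynamical meaning. A symmetric matrix loses stability through a zero eigenvalue, which is a condition of degree $n$. A nonsymmetric matrix can also lose it through an oscillation, which is a condition of degree of order $n^2$. Our construction makes full use of the higher degree: a pattern is forgotten when one of $n^{2-o(1)}$ pairs of oscillatory modes is in resonance.

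The closest earlier work, besides \cite{CDI12}, concerns specific rules for storing permitted sets in symmetric networks. Xie, Hahnloser and Seung \cite{XHS} analyzed the storage of random groups by lateral inhibition. Curto, Degeratu and Itskov \cite{CDI13} described the stable sets of symmetric perturbations of a rank $1$ network by means of distance geometry. Sign patterns of principal minors of symmetric matrices are studied in \cite{BSZ}. We know of no earlier lower bound on the number of independently controllable stable sets that grows faster than the number of synapses.

For comparison, storing random patterns as fixed points of a binary network yields a bounded number of bits per synapse \cite{Gardner}. Feedforward threshold networks with $N$ weights can have VC dimension of order $N\log N$ \cite{Maass}; see \cite{BHLM} for piecewise linear networks. In those results the logarithm comes from composing nonlinear units. Here the nonlinearity only selects a principal submatrix, and the logarithm has to come from its spectrum.

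Our results count what is possible with exact real weights. The constructions use widely separated scales, and they supply neither a learning rule nor a useful noise margin. It remains to determine the capacity at a given synaptic precision, the constant for random patterns, and the effect of a constraint graph on the connections.

Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:matrices} develops the matrix tools, and Section~\ref{sec:coding} shows how to store many labels in few numbers. Neither of these two sections refers to neural dynamics. Section~\ref{sec:proofs} combines them to prove Theorems~\ref{thm:main}, \ref{thm:rank} and \ref{thm:random}.

\section{Stability boundaries limit capacity}\label{sec:upper}

We use the following form of Warren's theorem \cite[Theorem 2]{Warren}. If $m\ge N$, the set where none of $m$ given real polynomials of degree at most $\delta$ on $\RR^N$ vanishes has at most $2(4e\delta m/N)^N$ connected components. Bounds of this kind are a standard source of estimates for VC dimensions \cite{GJ}, including in problems of matrix stability \cite{VB}.

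For a real $k\times k$ matrix $T$ with eigenvalues $\lambda_i$, let
\[
h(T)=\det(T\otimes I+I\otimes T)=\prod_{i,j}(\lambda_i+\lambda_j).
\]
This polynomial has degree $k^2$ and vanishes whenever $T$ has an eigenvalue on the imaginary axis.

\begin{lemma}\label{lem:warren}
Let $\mathcal A$ be an $N$-dimensional affine space of $n\times n$ matrices, closed under adding multiples of $I$. Let $\sP$ consist of patterns of size at most $s$, where $s\ge2$, and suppose that every labeling of $\sP$ is realized in $\mathcal A$. Then
\[
|\sP|\le N(\log\delta+\log\log\delta+O(1)),
\]
where $\delta=s^2$. If $\mathcal A$ consists of symmetric matrices, one may take $\delta=s$.
\end{lemma}

\begin{proof}
We may assume $m=|\sP|\ge N$. Consider the $m$ polynomials $h(B_\sigma)$ on $\mathcal A$, or $\det B_\sigma$ in the symmetric case. If $B$ realizes a labeling, so does $B+tI$ for small $t$, and for all but finitely many $t$ none of the polynomials vanishes there. On a connected set where none vanishes, no eigenvalue meets the imaginary axis, so the labeling is constant. Hence $2^m\le2(4e\delta m/N)^N$. With $x=m/N$ this gives $2^x\le8e\delta x$, and the bound follows.
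\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:upper}}]
Apply Lemma~\ref{lem:warren} to the space of all matrices, and to the space of all symmetric matrices.
\end{proof}

A generic rank $r$ matrix has an invertible leading $r\times r$ block $G$, and can then be written uniquely as
\begin{equation}\label{eq:chart}
B_0=\begin{pmatrix}G&GU\\ VG&VGU\end{pmatrix}.
\end{equation}
It is symmetric when $G=G^T$ and $V=U^T$. Every $n\times n$ matrix with invertible leading block is uniquely $B_0+(0\oplus Z)$, with $B_0$ as in \eqref{eq:chart} and $Z$ of order $n-r$.

\begin{proposition}\label{prop:upper-rank}
A generic rank $r$ network has $\cp\le2(n-r)^2\log n+O(n^2\log\log n)$. A generic symmetric one has $\cps\le\frac12(n-r)^2\log n+O(n^2\log\log n)$.
\end{proposition}

\begin{proof}
For each labeling $\chi$ of each family of patterns, let $S_\chi$ be the set of matrices \eqref{eq:chart} for which some $B_0+(0\oplus Z)$ realizes $\chi$. This set is semialgebraic, so $\overline{S_\chi}\setminus S_\chi$ has lower dimension than the manifold of rank $r$ matrices \cite[Proposition 2.8.13]{BCR}. Choose $B_0$ outside these finitely many sets.

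If $\chi$ is realized arbitrarily near $B_0$, then $B_0\in\overline{S_\chi}$, and so $B_0\in S_\chi$. Every labeling of a jointly flexible family is therefore realized in the affine space $\{B_0+(0\oplus Z)+tI\}$, which has dimension $(n-r)^2+1$. Now apply Lemma~\ref{lem:warren}. In the symmetric case, take $B_0$ and $Z$ symmetric throughout.
\end{proof}

\section{Matrix-theoretic results}\label{sec:matrices}

\subsection{Resonance}

We need a standard fact of perturbation theory \cite[Chapter II, Theorem 2.3]{Kato}.

\begin{lemma}[first-order perturbation]\label{lem:kato}
Let $\lambda$ be a semisimple eigenvalue of $T$, with spectral projection $\Pi$. As $\kappa\to0$, the eigenvalues of $T+\kappa E$ near $\lambda$ are $\lambda+\kappa\mu+o(\kappa)$, where $\mu$ runs over the eigenvalues of the compression $\Pi E\Pi$ on the range of $\Pi$.
\end{lemma}

The next matrix describes two banks of weakly damped oscillators, coupled so that a shared frequency destroys stability. This is the mechanism known in mechanics as a Krein collision. We write $\one$ for a vector of ones.

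\begin{lemma}[resonance]\label{lem:resonance}
Let $F=\diag(f_1,\dots,f_k,\omega_1,\dots,\omega_l)$ have positive diagonal. Let
\begin{equation}\label{eq:res}
T=\begin{pmatrix}\kappa E&-F\\ I&\kappa E\end{pmatrix},
\qquad\text{where}\quad
E=\begin{pmatrix}\frac12I_k&\one\one^T\\ \one\one^T&\frac12I_l\end{pmatrix}.
\end{equation}
For all small $\kappa>0$, the matrix $T$ has type $-$ if some $f_t$ equals some $\omega_j$, and type $+$ otherwise.
\end{lemma}

\begin{proof}
At $\kappa=0$, $T$ is a direct sum of blocks $\left(\begin{smallmatrix}0&-z\\1&0\end{smallmatrix}\right)$, one for each diagonal entry $z$ of $F$. The eigenvalue $\pm\ii\sqrt z$ is semisimple. Its spectral projection is $\Pi_\pm\otimes P_z$, where $\Pi_\pm$ has rank $1$ and $P_z$ projects onto the coordinates at which $F$ equals $z$. The compression of $I_2\otimes E$ is thus the principal submatrix of $E$ on those coordinates. If $z$ occurs $\alpha$ times among the $f_t$ and $\beta$ times among the $\omega_j$, its least eigenvalue is $\frac12-\sqrt{\alpha\beta}$. Apply Lemma~\ref{lem:kato}.
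\end{proof}

\subsection{Slow and fast indices}

Write $A=\left(\begin{smallmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{smallmatrix}\right)$, where $A_{11}$ is $K\times K$. We call the first $K$ indices {\em slow} and the others {\em fast}. We say that $A$ {\em reduces to} $T$ if all trailing principal minors of $A_{22}$ are positive and $T=A_{11}-A_{12}A_{22}^{-1}A_{21}$. The following lemma adapts the scaling argument of Fisher and Fuller \cite{FF}.

\begin{lemma}[separation of scales]\label{lem:scales}
Let $A$ reduce to $T$, and let $M$ be a matrix of the same order with positive leading principal minors. Let $S=\diag(\theta_i)$, where $\theta_i=1$ for $i\le K$ and the remaining $\theta_i$ are powers of $\theta$ with strictly increasing positive exponents. As $\theta\to\infty$, $K$ eigenvalues of $M^{-1}SAS$ tend to those of $M_{[K]}^{-1}T$, and the others eventually have positive real part.
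\end{lemma}

\begin{proof}
We locate the roots of $\det(SAS-\mu M)$. First,
\[
\det(A-\mu S^{-1}MS^{-1})\longrightarrow\det A_{22}\,\det(T-\mu M_{[K]}),
\]
which accounts for $K$ bounded roots.

Now fix $i>K$ and put $\mu=\nu\theta_i^2$. For each $j$, divide row $j$ and column $j$ of $SAS-\mu M$ by $\max(\theta_i,\theta_j)$. The limit is the sum of the leading block $-\nu M_{\le i}$ and the trailing block $A_{\ge i}$, which overlap only in the entry $(i,i)$. By linearity in row $i$, its determinant is
\[
(-\nu)^{i-1}\bigl(\det M_{<i}\det A_{\ge i}-\nu\det M_{\le i}\det A_{>i}\bigr),
\]
where an empty determinant is $1$. This has a positive root $\nu_i$, so the original polynomial has a root $(\nu_i+o(1))\theta_i^2$. These roots have distinct orders of magnitude, and so we have found them all.
\end{proof}

\begin{definition}[scheme, regular matrix]
A {\em scheme} on $[d]$ is a family $\sQ$ of subsets of $[d]$, all containing the slow indices $[K]$, with the following property. For each labeling $\chi$ of $\sQ$ there is a $d\times d$ matrix $A$ such that, for every $\tau\in\sQ$, $A_\tau$ reduces to a matrix of type $\chi(\tau)$. The scheme is {\em symmetric} if $A$ can always be chosen symmetric.

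Let $B_0$ be as in \eqref{eq:chart}. Call its first $r$ indices $R$, and identify the remaining $d=n-r$ with $[d]$. We call $B_0$ {\em regular} if $G(I+U_\tau V_\tau)$ has type $+$ for every $\tau\subset[d]$, including $\tau=\emptyset$. Here $U_\tau$ and $V_\tau$ consist of the columns of $U$ and the rows of $V$ indexed by $\tau$.
\end{definition}

\noindent The eigenvalues of $(B_0)_{R\cup\tau}$ are those of $G(I+U_\tau V_\tau)$, together with $|\tau|$ zeros.

\begin{proposition}\label{prop:transfer}
Let $B_0$ be regular and let $\sQ$ be a scheme on $[d]$. Then every labeling of $\{R\cup\tau:\tau\in\sQ\}$ is realized by matrices arbitrarily close to $B_0$. If $B_0$ and $\sQ$ are symmetric, these matrices can be chosen symmetric.
\end{proposition}

\begin{proof}
Fix a labeling $\chi$ and its matrix $A$. In the symmetric case, the submatrix of $B_0+\e(0\oplus A)$ on $R\cup\tau$ is congruent to $G\oplus\e A_{\tau\setminus[K]}\oplus\e T$, where $A_\tau$ reduces to $T$. The first two summands are positive definite, so the type is that of $T$.

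In general, put $M=I+VU$. Regularity gives $\det G>0$ and $\det M_\tau=\det(I+U_\tau V_\tau)>0$ for all $\tau$. If $A_\tau$ reduces to $T$, then the corresponding submatrix of $(M_{[K]}\oplus I)A$ reduces to $M_{[K]}T$. Let
\[
A'=S(M_{[K]}\oplus I)AS,\qquad S=I_K\oplus\diag(\theta,\theta^2,\dots,\theta^{d-K}).
\]
By Lemma~\ref{lem:scales}, we can fix $\theta$ so that $M_\tau^{-1}A'_\tau$ has type $\chi(\tau)$ for every $\tau\in\sQ$.

Let $B=B_0+\e(0\oplus A')$. Taking the Schur complement of the leading block gives
\[
\e^{-|\tau|}\det(B_{R\cup\tau}-\e\mu I)
=\det(G-\e\mu I)\,\det\bigl(A'_\tau-\mu I-\mu V_\tau G(G-\e\mu I)^{-1}U_\tau\bigr).
\]
As $\e\to0$ this tends to $\det G\,\det(A'_\tau-\mu M_\tau)$, locally uniformly in $\mu$. Hence $|\tau|$ eigenvalues of $B_{R\cup\tau}$, divided by $\e$, tend to those of $M_\tau^{-1}A'_\tau$. The other $r$ tend to the eigenvalues of $G(I+U_\tau V_\tau)$. For small $\e>0$, the type of $B_{R\cup\tau}$ is therefore $\chi(\tau)$.
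\end{proof}

\subsection{Principal submatrices with prescribed reductions}

We now show that a few auxiliary indices suffice to make a principal submatrix read out chosen entries of a large matrix. Fix $\eta>0$ and integers $K\le d$. Call a $K\times K$ matrix {\em simple} if it has at most one nonzero entry in each row and column, and each such entry is $x\eta^e$ for integers $|x|,|e|\le d^7$. A {\em query} is a tuple
\[
\mathbf q=(a,b;\,X,Y,Z;\,X',Y',Z'),
\]
where $a,b$ are distinct elements of a set $[g]$, and each of the six matrices is a sum of two simple matrices. The zero matrix counts as simple.

\begin{proposition}\label{prop:address}
There is an absolute constant $C_0$ with the following property. If $g\ge2$ and $gK+C_0K\log d\le d$, one can assign to each query a set $\tau(\mathbf q)$, with $[K]\subset\tau(\mathbf q)\subset[d]$ and $|\tau(\mathbf q)|\le C_0K\log d$, so that the following holds.

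Given any $K\times K$ matrices $T_0$ and $\Gamma_{ab}$ $(a\ne b)$, and any positive tolerance, there is a $d\times d$ matrix $A$ such that each $A_{\tau(\mathbf q)}$ reduces to a matrix within that tolerance of
\begin{equation}\label{eq:Tq}
T(\mathbf q)=T_0+X'^TX+Y'^T\Gamma_{ab}Z+Z'^T\Gamma_{ba}Y .
\end{equation}
If $T_0=T_0^T$ and $\Gamma_{ba}=\Gamma_{ab}^T$, and only queries with $(X',Y',Z')=(X,Y,Z)$ are considered, then $A$ can be chosen symmetric.
\end{proposition}

\begin{proof}
{\em Step 1: switches.} Say that a family of matrices has {\em cost} $p$ if there are fixed matrices $E,F$ and a fixed strictly lower triangular $p\times p$ matrix $N$ such that every member equals
\[
E\Delta(I-N\Delta)^{-1}F
\]
for some diagonal $0/1$ matrix $\Delta$. This is a sum over paths in an acyclic graph, as in \cite{Valiant}, in which $\Delta$ switches vertices on or off.

The subsums of a fixed list of $p$ rank $1$ matrices have cost $p$, with $N=0$. Multiplication by fixed matrices is free. Costs add when we form sums of members of two families, by taking $N=N_1\oplus N_2$. They also add when we form products, by taking
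\[
N=\begin{pmatrix}N_1&0\\F_2E_1&N_2\end{pmatrix},\qquad
F=\begin{pmatrix}F_1\\0\end{pmatrix},\qquad E=\begin{pmatrix}0&E_2\end{pmatrix}.
\]

By binary expansion, diagonal matrices with integer entries of size at most $d^8$ have cost $O(K\log d)$. So do diagonal matrices with entries $\eta^e$, $|e|\le d^7$, since they are products of $O(\log d)$ diagonal matrices, the $i$th having entries in $\{1,\eta^{2^i},\eta^{-2^i}\}$. For permutations we use Bene\v s's theorem \cite{Benes}: every permutation of $2^j$ points is a product of $2j-1$ factors, the $i$th of which swaps some of the pairs in a fixed perfect matching depending only on $i$. After padding to a power of two, permutation matrices thus have cost $O(K\log d)$.

It follows that the family of all $3K\times K$ matrices
\begin{equation}\label{eq:stack}
\begin{pmatrix}X\\Y+Z\\aY+bZ\end{pmatrix}
\end{equation}
arising from queries has cost $p=O(K\log d)$. Fix $E,F,N$ for this family, and fix a $\Delta$ for each member. A query then determines two matrices $\Delta$ and $\Delta'$, from its unprimed and primed parts.

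\smallskip
{\em Step 2: the sets.} We use four kinds of indices, in the order listed below. To each index we attach a column in $\RR^p\times\RR^{3K}$:
\[
\begin{array}{lll}
\text{slow:}& i\in[K], & (-Fe_i;\ 0),\\
\text{switch:}& (j,c,c')\in[p]\times\{0,1\}^2,\quad & (e_j-cNe_j;\ -cEe_j),\\
\text{output:}& i\in[K], & (0;\ e_i,0,0),\\
\text{storage:}& (a,i)\in[g]\times[K], & (0;\ 0,e_i,ae_i).
\end{array}
\]
Switch indices are ordered by $j$. For suitable $C_0$ there are at most $d$ indices in all, and any unused indices are ignored. Let $C$ be the matrix with these columns, and let $C'$ be obtained by using $c'$ in place of $c$.

The set $\tau=\tau(\mathbf q)$ consists of all slow and output indices, the switch indices $(j,\Delta_{jj},\Delta'_{jj})$, and the storage groups $a$ and $b$. Its size is $p+4K$. Write $C_\tau$ for the corresponding columns of $C$. A vector $(\xi,u,o,x_a,x_b)$ is in the kernel of $C_\tau$ exactly when
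\[
(I-N\Delta)u=F\xi,\qquad (o,\ x_a+x_b,\ ax_a+bx_b)=E\Delta u.
\]
Since $a\neq b$, \eqref{eq:stack} shows that the kernel is parametrized by
\[
\Phi\xi=(\xi,\ (I-N\Delta)^{-1}F\xi,\ X\xi,\ Y\xi,\ Z\xi).
\]
Define $\Phi'$ from $C'_\tau$ in the same way.

We claim that the fast block of $C'^T_\tau C_\tau$ has positive trailing principal minors. The output and storage columns are the same in $C_\tau$ and $C'_\tau$, and their last $3K$ rows form an invertible matrix $V_0$. A trailing minor involving no switch is thus a positive Gram determinant. Consider a trailing minor that starts at switch $j$. Its columns vanish in the first $j-1$ rows. In the other rows they form, in both $C$ and $C'$, a square block triangular matrix of determinant $\det V_0$. The minor equals $(\det V_0)^2$, proving the claim.

\smallskip
{\em Step 3: the matrix.} Let $\Gamma$ have blocks $\Gamma_{ab}$, with zero diagonal blocks. Put
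\[
Q=T_0\oplus0\oplus I\oplus\Gamma,\qquad A=Q+\Lambda C'^TC,
\]
where the four summands of $Q$ correspond to the four kinds of indices. For large $\Lambda$, the fast block of $A_\tau$ has positive trailing minors, and its inverse is $O(1/\Lambda)$.

Adding multiples of fast rows and columns to slow ones does not change the Schur complement. We may therefore replace the slow basis vectors by the columns of $\Phi$ on the right, and by those of $\Phi'$ on the left. After this change only the fast block depends on $\Lambda$. The Schur complement is thus $\Phi'^TQ_\tau\Phi+O(1/\Lambda)=T(\mathbf q)+O(1/\Lambda)$. There are finitely many queries, so one $\Lambda$ serves for all. In the symmetric case $\Delta=\Delta'$, and we use $A=Q+\Lambda C^TC$.
\end{proof}

\section{Storing many labels in few numbers}\label{sec:coding}

\subsection{Labels from coincidences}

Lemma~\ref{lem:resonance} tests whether any of $k$ numbers lies in a given set $\Omega$. The next result shows that such tests can extract almost $2\log k$ labels from each stored number, using a set $\Omega$ of size $k^{1+o(1)}$. When $\Omega$ is an interval, they can extract almost $\log k$. For a related logarithmic gain in the VC dimension of unions, see \cite{EA}.

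\begin{proposition}\label{prop:code}
Let $\rho\in\{1,2\}$, let $H$ be a sufficiently large prime, and put $L=\lceil\log H\rceil$ and $\ell=4L^5$. There are positive integers $m,k$, a finite set $\Omega\subset\ZZ$, and integers $x_{qt}$ $(q\in[m],\,t\in[k])$ of absolute value at most $H^7$, such that:
\begin{enumerate}
\item[(a)] $k\le HL^7$ and $m/k\ge\rho\log H-O(\log L)$;
\item[(b)] $\Omega=\{0,\dots,\ell-1\}$ if $\rho=1$, and $|\Omega|\le kL^5$ if $\rho=2$;
\item[(c)] for every $Y\subset[m]$ there is $w\in\ZZ^k$ with
$Y=\{q: w_t+x_{qt}\in\Omega\text{ for some }t\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the grid $[5L^2]\times[\ell]\times\{0,\dots,H-1\}$, which has $m=20L^7H$ points. Fixing the first coordinate $c$ gives a {\em plane}. For $0\le\alpha,\beta<H$, the {\em line} $(c,\alpha,\beta)$ is the sequence of points $(c,i,\alpha+\beta i\bmod H)$, $i\in[\ell]$. When $\rho=1$ we allow only $\beta=0$. Each plane has $H^\rho$ lines. Two distinct lines share at most one point, and none when $\rho=1$. The {\em segment} $(c,\alpha,\beta,e)$ consists of the first $e\ge1$ points of a line. Put $b=m/L^2$.

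\smallskip
{\em Step 1: one good segment.} Let $P,U\subset[m]$ be disjoint, of sizes $a$ and $u>b$. Put
\[
\gamma(u)=\log\frac{a+b+u}{u},\qquad j=\Bigl\lfloor\frac{\rho\log H}{\gamma(u)}\Bigr\rfloor .
\]
Then $L^{-2}\le\gamma(u)\le\log(L^2+1)$, and so $1\le j\le2L^3$. Let $\phi$ be a uniformly random bijection from $[m]$ to the grid. We claim that, with probability at least $1-2^{-2L^2}$, some segment avoids $\phi(P)$ and contains at least $j$ points of $\phi(U)$.

First color the grid points independently: $P$ with probability $a/m$, $U$ with probability $u/m$, and blank otherwise. Call a line {\em good} if it has an initial segment with $j$ points colored $U$ and none colored $P$. Let $\pi$ be the probability of this event. On an infinite line, the first $j$ non-blank points are all colored $U$ with probability
\[
(u/(a+u))^j\ge2^{-j\gamma(u)}\ge H^{-\rho}.
\]
The position of the $j$th non-blank point is independent of this event, and has mean $jm/(a+u)\le\ell/2$. Markov's inequality gives $\pi\ge\frac12H^{-\rho}$.

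Recoloring a point $U$ preserves goodness. So, given the color of one point, a line is good with probability at most $\pi m/u\le L^2\pi$. Two intersecting lines are therefore both good with probability at most $L^2\pi^2$. When $\rho=2$, a plane has at most $\ell H^3$ ordered pairs of intersecting lines. Since $\ell L^2\le H$, the number $Z$ of good lines in a plane satisfies, for either value of $\rho$,
\[
\EE Z\ge\tfrac12,\qquad \EE Z^2\le\EE Z+2(\EE Z)^2\le4(\EE Z)^2 .
\]
Thus $Z>0$ with probability at least $\frac14$, independently for the $5L^2$ planes.

The most likely vector of color counts is $(a,u,m-a-u)$, so it has probability at least $(m+1)^{-2}$. Conditioning on it gives the coloring induced by $\phi$. The claim follows, because $(m+1)^2(3/4)^{5L^2}\le2^{-2L^2}$ for large $H$.

\smallskip
{\em Step 2: covering every set.} Put $\gamma_0=\rho\log H-\log(L^2+1)$ and $k_1=\lceil(m+b)/\gamma_0\rceil+b$. Take independent random bijections $\phi_1,\dots,\phi_{k_1}$. Given $Y$, let $P=[m]\setminus Y$, and let $U$ denote the part of $Y$ not yet covered. At step $t$, if $|U|>b$, look for a segment as in Step 1 with $\phi=\phi_t$, and cover its preimage. If there is none, the step {\em fails} and covers nothing.

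The probability of at least $b$ failures is at most $2^{k_1}2^{-2L^2b}<2^{-m}$. We can therefore fix the bijections so that there are fewer than $b$ failures for every $Y$.

The potential $\log\binom{a+b+u}{u}$ lies between $0$ and $m+b$. Decreasing $u$ by one lowers it by $\gamma(u)$, and $\gamma$ increases as $u$ decreases. Each successful step thus lowers the potential by at least $j\gamma(u)\ge\gamma_0$. If $|U|$ stayed above $b$, there would be more than $(m+b)/\gamma_0$ successful steps, which is impossible. So at most $b$ elements of $Y$ remain uncovered, and nothing outside $Y$ is covered.

\smallskip
{\em Step 3: encoding by integers.} Write $\langle z_0,z_1,\dots\rangle=\sum_i z_i(4H)^i$. This is injective on integer vectors of a given length with all $|z_i|<H$. For $\rho=2$, encode the segment $(c,\alpha,\beta,e)$ by $\langle c,\alpha,\beta,e,0\rangle$ and the point $(c',i,v)$ by $\langle-c',-v,0,0,i\rangle$. Let
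\[
\Omega=\{\langle0,z,\beta,e,i\rangle:\ |z|<H,\ 0\le\beta<H,\ z+\beta i\equiv0 \ (\mathrm{mod}\ H),\ 1\le i\le e\le\ell\}.
\]
For $\rho=1$, use the codes $\langle e,c,\alpha\rangle$ and $-\langle i,c',v\rangle$, with $\Omega=\{0,\dots,\ell-1\}$. In both cases, a point lies on a segment if and only if the sum of their codes lies in $\Omega$.

For $t\le k_1$, let $x_{qt}$ be the code of $\phi_t(q)$, and let $w_t$ be the code of the segment chosen at step $t$. Add $b$ further values of $t$, with $x_{qt}=q(4H)^5$. The spacing of these offsets exceeds the diameter of $\Omega$, so each further $w_t$ can be chosen to cover any single $q$. An unused $w_t$ is taken so large that it covers nothing. This proves (c), with $k=k_1+b$.

Finally, $m/k=\gamma_0-O(1)$, so $k\sim20L^6H/\rho$. For $\rho=2$ we have $|\Omega|\le2H\ell^2=32HL^{10}$. This gives (a) and (b). All offsets have absolute value at most $m(4H)^5\le H^7$.
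\end{proof}

\subsection{Labels from a bilinear form}

For random patterns we use a different code. Write $\|x\|$ for the distance from $x\in\RR$ to the nearest integer, and $\mathrm e(x)=e^{2\pi\ii x}$. The proof uses positivity of Fourier coefficients, in the manner of a Riesz product. The logarithmic gain is akin to that in the coin-weighing problem of Erd\H os and R\'enyi \cite{ER}.

\begin{proposition}\label{prop:interp}
Fix $0<p<1$ and let $m\le d^2\log d/100$. Let $a_q,b_q\in\{0,1\}^d$, $q\in[m]$, have independent entries, each equal to $1$ with probability $p$. With probability tending to $1$ as $d\to\infty$, the following holds. For every $\theta\in\RR^m$ there is a $d\times d$ matrix $\Gamma$ such that
\[
|a_q^T\Gamma b_q|\le\sqrt d\quad\text{and}\quad\|a_q^T\Gamma b_q-\theta_q\|\le\tfrac18\qquad\text{for all }q.
\]
\end{proposition}

\begin{proof}
Put $f_q(\Gamma)=a_q^T\Gamma b_q$ and $\varphi(x)=8[1-8\|x\|]_+$. The Fourier coefficients of $\varphi$ are nonnegative, with $\hat\varphi(0)=1$, $\hat\varphi(z)=O(z^{-2})$ and $\sum_z\hat\varphi(z)=8$.

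Let $\Gamma_1,\Gamma_2$ have independent centered Gaussian entries of standard deviation $d^{-3/4}$, and let $\Gamma=\Gamma_1-\Gamma_2$. Let $\iota(\Gamma_1)$ be the indicator that $|f_q(\Gamma_1)|\le\sqrt d/2$ for all $q$. Each $f_q(\Gamma_1)$ has standard deviation at most $d^{1/4}$, so $\EE\iota=1-o(1)$, uniformly in the vectors $a_q,b_q$. With these vectors fixed, define
\begin{align*}
Z(\theta)&=\EE\Bigl[\iota(\Gamma_1)\iota(\Gamma_2)\prod_q\varphi(f_q(\Gamma)-\theta_q)\Bigr]\\
&=\sum_{z\in\ZZ^m}\mathrm e(-z\cdot\theta)\Bigl(\prod_q\hat\varphi(z_q)\Bigr)
\Bigl|\EE\Bigl[\iota(\Gamma_1)\,\mathrm e\Bigl(\sum_qz_qf_q(\Gamma_1)\Bigr)\Bigr]\Bigr|^2 .
\end{align*}
It suffices to show that $Z(\theta)>0$ for all $\theta$. Let $Z^*=\EE\prod_q\varphi(f_q(\Gamma))$. Separating the term $z=0$ gives
\[
Z(\theta)\ge2(\EE\iota)^2-Z(0)\ge2-o(1)-Z^* .
\]
The same expansion without $\iota$ gives $Z^*\ge1$. By Markov's inequality, it is now enough to show that the mean of $Z^*$ over the random vectors is $1+o(1)$. This mean is $\EE\,\psi(\Gamma)^m$, where $\psi(\Gamma)=\EE_{a,b}\,\varphi(a^T\Gamma b)\le8$.

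Call $\Gamma$ {\em bad} if $|\EE_{a,b}\,\mathrm e(za^T\Gamma b)|>2d^{-3}$ for some integer $1\le z\le d^3$. If $\Gamma$ is not bad, the Fourier series of $\varphi$ gives $\psi(\Gamma)\le1+O(d^{-3})$, so $\psi(\Gamma)^m\le1+o(1)$. Since $8^m\le d^{3d^2/100}$, it remains to prove that
\begin{equation}\label{eq:bad}
\Pr(\Gamma\text{ is bad})\le d^{-d^2/21}.
\end{equation}

Suppose that $z$ makes $\Gamma$ bad. We have $|1-p+p\,\mathrm e(x)|\le\exp(-8p(1-p)\|x\|^2)$. Averaging first over $b$, we obtain a set $\mathcal S$ of vectors $a$, of probability greater than $d^{-3}$, on which
\[
\sum_j\|z(a^T\Gamma)_j\|^2=O(\log d).
\]
For large $d$, each $a\in\mathcal S$ has at least $d/2$ indices $j$ with $\|z(a^T\Gamma)_j\|\le d^{-0.46}$.

We choose well-separated vectors from $\mathcal S$, using the distance estimate of Tao and Vu \cite{TV}. The distance from a random $a$ to a fixed subspace of dimension at most $d/2$ is a convex $1$-Lipschitz function, with mean square at least $p(1-p)d/2$. By Talagrand's inequality \cite{Talagrand}, such a function of independent variables in $[0,1]$ deviates from its median by at least $x$ with probability at most $4e^{-x^2/16}$. So for some $c=c(p)>0$, the distance is below $c\sqrt d$ with exponentially small probability. Hence $\mathcal S$ contains vectors $v_1,\dots,v_t$, with $t=\lfloor d/2\rfloor$, each at distance at least $c\sqrt d$ from the span of its predecessors.

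Now fix $z$, any such separated sequence, and a set of at least $d/2$ indices for each $v_i$. There are at most $d^34^{dt}$ choices. Given $v_1^T\Gamma,\dots,v_{i-1}^T\Gamma$, the coordinates of $zv_i^T\Gamma$ are independent Gaussians of standard deviation at least $cd^{-1/4}$. A Gaussian of standard deviation $\varsigma$ lies within $\delta$ of an integer with probability at most $2\delta(1+1/\varsigma)$. For $\delta=d^{-0.46}$ and large $d$, this is at most $d^{-1/5}$. The probability that $\Gamma$ is bad is thus at most $d^34^{dt}d^{-dt/10}$, which gives \eqref{eq:bad}.
\end{proof}

\section{Networks of maximal capacity}\label{sec:proofs}

\subsection{Construction of large schemes}

We divide almost all entries of a matrix into `tracks' of $k$ entries. Each track stores one vector $w$ from Proposition~\ref{prop:code}, and each pattern reads one track.

\begin{proposition}\label{prop:scheme}
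There is an absolute constant $C$ such that, for $d\ge4$ and $2\le s\le d$, there is a scheme on $[d]$ with at least $d^2(2\log s-C\log\log d)$ members, and a symmetric scheme with at least $\frac12d^2(\log s-C\log\log d)$ members. In both, every member has size less than $s$.
\end{proposition}

\begin{proof}
For large $C$ the empty family suffices unless $d$ is large and $s>(\log d)^{18}$, so assume both. Choose a prime $H$ between $\frac12s/(\log d)^{17}$ and $s/(\log d)^{17}$. Apply Proposition~\ref{prop:code}, with $\rho=2$ in the general case and $\rho=1$ in the symmetric case. Put
\[
k'=kL^5,\qquad K=k'(L+1),\qquad g=\lfloor d/K-C_0\log d\rfloor .
\]
Then $K\le HL^{14}\le s/(\log d)^3$. Proposition~\ref{prop:address} therefore applies, its sets have size less than $s$, and $g(g-1)K^2=d^2(1-O(1/\log d))$.

\smallskip
{\em Tracks.} Index the rows and columns of each $\Gamma_{ab}$ by $[k']\times\{0,\dots,L\}$. A {\em run} is a subset $\{(u+t,v+t):t\in[k]\}$ of $[k']^2$. By cutting each diagonal into runs, choose disjoint runs that cover all but at most $2kk'$ cells. A {\em track} is a tuple $\alpha=(a,b,u,v,\mu,\nu)$, where $a,b\in[g]$ are distinct, $(u,v)$ specifies a chosen run, $0\le\mu\le L$ and $1\le\nu\le L$. In the symmetric case we require $a<b$.

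Our scheme has one member for each pair $(\alpha,q)$ with $q\in[m]$. The number of pairs is at least
\[
\frac\rho2\,g(g-1)\,\frac{k'^2-2kk'}{k}\,L(L+1)\,m
=\frac\rho2\,d^2\bigl(1-O(1/L)\bigr)\frac mk
\ge\frac\rho2\,d^2\bigl(\rho\log s-O(\log\log d)\bigr),
\]
as required.

Given a labeling $\chi$ of the pairs, choose for each track a vector $w^\alpha\in\ZZ^k$ such that
\begin{equation}\label{eq:hit}
\chi(\alpha,q)=-\quad\Longleftrightarrow\quad w^\alpha_t+x_{qt}\in\Omega\ \text{ for some }t.
\end{equation}
We store the $t$th coordinate in entry $((u+t,\mu),(v+t,\nu))$ of a matrix $\hat\Gamma_{ab}$, as specified below. Different tracks use different entries. Unspecified entries are zero.

\smallskip
{\em Reading one track.} To suppress interference between tracks, set
\[
\Gamma_{ab}\bigl((i,\mu),(j,\nu)\bigr)=\eta^{(i-j)^2}\,\hat\Gamma_{ab}\bigl((i,\mu),(j,\nu)\bigr).
\]
For a track $\alpha$, put $\delta=u-v$, and define
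\[
y_t=\eta^{-2\delta t-\delta^2}e_{(u+t,\mu)},\qquad z_{t,j}=\eta^{2\delta t}e_{(v+t,j)}\quad(0\le j\le L).
\]
Expanding the square in the exponent gives
\begin{equation}\label{eq:read}
y_t^T\,\Gamma_{ab}\,z_{t',j}=\eta^{(t-t')^2}\,\hat\Gamma_{ab}\bigl((u+t,\mu),(v+t',j)\bigr).
\end{equation}
As $\eta\to0$, only the terms with $t=t'$ survive. The exponents in $y_t$ and $z_{t,j}$, and the offsets $x_{qt}$, have absolute value at most $d^7$, so they may be used in queries.

\smallskip
{\em The general case.} Store $w_t^\alpha$ itself. Choose $c$ so that all the numbers $c+w^\alpha_t+x_{qt}$ and $c+\omega$, for $\omega\in\Omega$, are positive. Let $k_0=k+|\Omega|$, and note that $2k_0\le K$. Let $T_0$ be the direct sum of the matrix \eqref{eq:res}, with
\[
F=\diag\bigl(c,\dots,c,\ (c+\omega)_{\omega\in\Omega}\bigr),
\]
and $I_{K-2k_0}$. The query for $(\alpha,q)$ uses the groups $a,b$ of $\alpha$. It has $Y=Z'=0$ and, for $t\in[k]$,
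\[
Y'e_t=-y_t,\qquad Ze_{k_0+t}=z_{t,\nu},\qquad X'e_t=-e_t,\qquad Xe_{k_0+t}=x_{qt}e_t .
\]
All other columns are zero. By \eqref{eq:Tq} and \eqref{eq:read}, $T(\mathbf q)$ converges as $\eta\to0$. The limit is $T_0$ with the first $k$ entries of $F$ replaced by $c+w_t^\alpha+x_{qt}$. By Lemma~\ref{lem:resonance} and \eqref{eq:hit}, this limit has type $\chi(\alpha,q)$ for small $\kappa>0$.

\smallskip
{\em The symmetric case.} Store $w_t^\alpha-(\ell-1)/2$. For fixed $a,b,u,v,\mu,t$, let $\mathbf w_t\in\RR^L$ collect the numbers stored for $\nu=1,\dots,L$. In the remaining entry $((u+t,\mu),(v+t,0))$, store
\[
\tfrac12\bigl(|\mathbf w_t|^2-\ell^2/4\bigr).
\]
Put $\Gamma_{ba}=\Gamma_{ab}^T$ and $T_0=0_{kL}\oplus I_{K-kL}$.

To define the query for $(\alpha,q)$, label the first $kL$ coordinates of $\xi\in\RR^K$ as $\xi_{t,j}$, with $t\in[k]$ and $j\in[L]$. Define $\zeta_t\in\RR^L$ by $\zeta_{t,j}=\xi_{t,j}$ for $j\ne\nu$, and $\zeta_{t,\nu}=x_{qt}\xi_{t,\nu}$. Let
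\[
X\xi=(\zeta_1,\dots,\zeta_k,0),\qquad
Y\xi=\sum_t\xi_{t,\nu}\,y_t,\qquad
Z\xi=\sum_t\xi_{t,\nu}\,z_{t,0}+\sum_t\sum_{j=1}^L\zeta_{t,j}\,z_{t,j},
\]
and let the primed matrices be the same. The matrices $X$ and $Y$ are simple, and $Z$ is a sum of two simple matrices. As $\eta\to0$, $T(\mathbf q)$ tends to the direct sum of an identity matrix and the quadratic form
\[
\sum_t\Bigl(|\zeta_t+\xi_{t,\nu}\mathbf w_t|^2-\tfrac{\ell^2}4\,\xi_{t,\nu}^2\Bigr).
\]
The $t$th summand equals
\[
\sum_{j\ne\nu}\bigl(\xi_{t,j}+\xi_{t,\nu}\mathbf w_{t,j}\bigr)^2
+\Bigl(\bigl(w_t^\alpha+x_{qt}-\tfrac{\ell-1}2\bigr)^2-\tfrac{\ell^2}4\Bigr)\xi_{t,\nu}^2 .
\]
The last coefficient is negative if the integer $w_t^\alpha+x_{qt}$ lies in $\Omega=\{0,\dots,\ell-1\}$, and positive otherwise. By \eqref{eq:hit}, the limit again has type $\chi(\alpha,q)$.

\smallskip
{\em Order of choices.} There are finitely many labelings. Choose the vectors $w^\alpha$ for all of them, and then $c$ and $\kappa$ in the general case. Next fix $\eta$ so small that every $T(\mathbf q)$ has the type of its limit. The queries do not depend on the labeling. Since types are open conditions, Proposition~\ref{prop:address} shows that the sets $\tau(\mathbf q)$ form a scheme. These sets are distinct, because any two of them can be given different types.
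\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:rank}}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
The upper bounds follow from Theorem~\ref{thm:upper}. Let $B_0=D-J$ have rank $1$. The nonzero eigenvalue of any principal submatrix is its trace, which is positive, so $B_0$ is regular. Apply Proposition~\ref{prop:scheme} with $d=n-1$ and size bound $\min(s,d)$. Proposition~\ref{prop:transfer} turns the schemes into jointly flexible families. Each pattern gains one neuron, and so has size at most $s$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:rank}}]
The upper bounds are Proposition~\ref{prop:upper-rank}. For each $\tau$, the polynomial $h(G(I+U_\tau V_\tau))$ is nonzero at $G=I$, $U=0$, $V=0$. Hence, for generic $B_0$ in either the general or the symmetric manifold, no $G(I+U_\tau V_\tau)$ has an eigenvalue on the imaginary axis. If there are no unstable sets, none has an eigenvalue with negative real part either. So $B_0$ is regular.

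Let $d=n-r$. If $d<4$, the lower bounds are absorbed by the error term. Otherwise, apply Propositions~\ref{prop:scheme} and \ref{prop:transfer} with $s=d$, and use $d^2\log(n/d)=O(n^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

A random pattern need not contain any prescribed neuron, so Proposition~\ref{prop:transfer} is not available. We replace it by grouping the neurons into pairs $\{2i-1,2i\}$. For $\sigma\subset[n]$, let $\sigma'\subset[\lfloor n/2\rfloor]$ index the pairs contained in $\sigma$.

\begin{lemma}[pairing]\label{lem:pair}
Let $B_0$ be an $n\times n$ matrix of rank $1$ with positive diagonal, and let $A$ be any matrix of order $\lfloor n/2\rfloor$. There are matrices $B$ arbitrarily close to $B_0$ such that $B_\sigma$ has the type of $A_{\sigma'}$ whenever $\sigma'\neq\emptyset$ and $A_{\sigma'}$ has a type.
\end{lemma}

\begin{proof}
As in \cite[Section 4.2]{CDI12}, a diagonal similarity reduces us to $B_0=vv^T$, where $v$ has no zero entry. Let $u_i$ be a unit vector supported on the $i$th pair and orthogonal to $v$. Both of its entries on that pair are nonzero. Put
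\[
B=B_1+\kappa\sum_{i,j}A_{ij}u_iu_j^T,\qquad B_1=vv^T+\e\Bigl(I-\sum_iu_iu_i^T\Bigr).
\]
For $\e>0$, the matrix $(B_1)_\sigma$ is positive semidefinite, and its kernel has orthonormal basis $\{u_i:i\in\sigma'\}$. The compression of $\sum A_{ij}u_iu_j^T$ to this kernel is $A_{\sigma'}$. Fix a small $\e$, and apply Lemma~\ref{lem:kato} with small $\kappa>0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:random}}]
Let $\sigma_1,\dots,\sigma_m$ be the patterns. The sets $\sigma'_q$ are independent random subsets of $[\lfloor n/2\rfloor]$ with coding level $p^2$. By Lemma~\ref{lem:pair}, it suffices to show that, with probability $1-o(1)$, every assignment of types to $\sigma'_1,\dots,\sigma'_m$ is realized by some matrix.

Let $d=\lfloor n/6\rfloor$, so that $m\le d^2\log d/100$ for large $n$. Reserve two groups of $d$ indices, and let $a_q,b_q$ be the indicator vectors of $\sigma'_q$ on them. From the other indices form disjoint quadruples, called {\em detectors}. For each integer $j$ with $|j|\le\sqrt d+1$, we form $\lfloor\sqrt d/10\rfloor$ detectors with {\em target} $j$. This uses at most $d$ indices.

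With probability $1-o(1)$, the conclusion of Proposition~\ref{prop:interp} holds, and every $\sigma'_q$ contains a whole detector with each target. Indeed, the second event fails with probability at most $m(2\sqrt d+3)(1-p^8)^{\lfloor\sqrt d/10\rfloor}$. Assume both events. Given a labeling, choose $\Gamma$ from Proposition~\ref{prop:interp}, with $\theta_q=0$ for the label $-$ and $\theta_q=\frac12$ for the label $+$. Put $f_q=a_q^T\Gamma b_q$.

Give the detectors distinct frequencies $\omega>0$. Let $T_0$ and $E$ be block diagonal matrices on the detector indices. For a detector with frequency $\omega$ and target $j$, their blocks are, respectively,
\[
\omega\begin{pmatrix}0&-1&0&0\\1&0&0&0\\0&0&0&-1\\0&0&1&0\end{pmatrix},
\qquad
\frac1{40}I+\begin{pmatrix}0&-j&0&0\\0&0&0&\frac18\\ \frac18&0&0&0\\0&0&0&0\end{pmatrix}.
\]
Thus a detector consists of two oscillators, in positions $1,2$ and $3,4$. Let $\alpha$ and $\beta$ be the indicator vectors of all detector indices in positions $1$ and $2$, respectively. Put
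\[
A=\begin{pmatrix}T_0+\kappa E&\kappa\alpha\one^T&0\\0&I&\Gamma\\ \one\beta^T&0&I\end{pmatrix}\oplus I,
\]
where the last summand covers the unused indices. Regard the detector indices as slow. Then $A_{\sigma'_q}$ reduces to the principal submatrix of
\begin{equation}\label{eq:detector}
T_0+\kappa(E+f_q\alpha\beta^T)
\end{equation}
on the detector indices that belong to $\sigma'_q$. The corresponding submatrix of $T_0$ is skew-symmetric. We apply Lemma~\ref{lem:kato} to each of its eigenspaces.

\begin{enumerate}
\item[(i)] The kernel is spanned by the indices whose oscillator partner is absent. All off-diagonal connections in $E+f_q\alpha\beta^T$ follow the order of positions $4\to2\to1\to3$. The compression is therefore $\frac1{40}I$ plus a nilpotent matrix.

\item[(ii)] If a detector has exactly one complete oscillator, then $\pm\ii\omega$ are simple eigenvalues, and the compressions have real part $\frac1{40}$.

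\item[(iii)] If a detector is whole, the eigenspace of $\ii\omega$ has orthonormal basis $(1,-\ii,0,0)/\sqrt2$, $(0,0,1,-\ii)/\sqrt2$. With $x=f_q-j$, the compression and its eigenvalues are
\[
\frac1{40}I+\begin{pmatrix}-\ii x/2&1/16\\1/16&0\end{pmatrix},
\qquad
\frac1{40}-\frac{\ii x}4\pm\frac14\sqrt{\frac1{16}-x^2}.
\]
Both real parts equal $\frac1{40}$ if $|x|\ge\frac14$. One is at most $\frac1{40}-\frac{\sqrt3}{32}<0$ if $|x|\le\frac18$. The eigenvalue $-\ii\omega$ gives the complex conjugates.
\end{enumerate}

If the label of $\sigma_q$ is $+$, then $|f_q-j|\ge\frac38$ for every integer $j$. If it is $-$, then $|f_q-j|\le\frac18$ for some target $j$, and $\sigma'_q$ contains a whole detector with that target. So for small $\kappa>0$, each of the $m$ submatrices of \eqref{eq:detector} has the required type.

Finally, let $S$ be diagonal, equal to $1$ on the detector indices and to increasing powers of a large number on the others. By Lemma~\ref{lem:scales} with $M=I$, the matrix $SAS$ realizes the labeling. The two events assumed above do not involve the network, so the conclusion holds for all rank $1$ networks at once.
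\end{proof}

\end{document}
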